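# Matrix vector complexity of time integration for damped second order differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with $A$ are needed, in the worst case, to solve $y''+By'+Ay=0$ up to time $T$. Here $A$ and $B$ are symmetric positive semidefinite, $\|A\|\le1$ and $\|B\|\le\beta$. Algorithms may be adaptive and randomized, arithmetic is exact, and all operations with $B$ are free. Letting first $T\to\infty$ and then the tolerance $\varepsilon\to0$, we show that for every $\beta>0$ the cost per unit time equals a conformal constant $\kappa(\beta)>1$. Without damping it is $1/2$. Thus arbitrarily small damping more than doubles the limiting cost, and the Faber series for the equivalent first order system is asymptotically optimal. The order of limits matters: for fixed $\varepsilon$ and $\beta\to0$, a filtered leapfrog scheme recovers the cost $1/2$. For small $\varepsilon$ and $\beta\ge25\log^2(1/\varepsilon)$, every algorithm needs at least a constant times $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ products per unit time.

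## 1. Introduction

The cost of a polynomial method for a large oscillatory system $y''=-Ay$ is usually measured in matrix vector products (matvecs). Let $A$ be symmetric with spectrum in $[0,\Omega^2]$. Chebyshev and Lanczos approximations to $\cos(t\sqrt A)$ start to converge at a degree of about $\Omega t/2$ [7]. This is also the number of leapfrog steps at the stability limit. For the exponential of the equivalent first order system the threshold is $\Omega t$ [18].

Botchev, Knizhnerman and Schweitzer [4] showed how a restarted Krylov subspace method can benefit from the second order form. They combine residual-time restarting with the Gautschi cosine scheme [8], which requires one matrix function per step instead of two. In their experiments this saves up to one half of the matvecs. It also outperforms restarting applied to the first order system.

The Gautschi scheme relies on symmetry under time reversal. Conductivity, friction and absorbing layers destroy this symmetry by adding a term $By'$, where $B$ usually does not commute with $A$. Accurate polynomial methods for dissipative waves therefore commonly work with a first order system [15, 19]. There are reasons to suspect that this is wasteful. The matrix $B$ is often diagonal, so that any function of it is cheap. Leapfrog with an implicit damping term keeps its undamped step size [5]. Krylov subspace methods respecting the second order structure are also available [1].

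The aim of this paper is to decide whether the factor of two can be kept in the presence of damping. For long times and high accuracy it cannot. For symmetric positive semidefinite $B$ with $\|B\|\le\beta\Omega$, $\beta>0$, the worst-case cost in this limit is $\kappa(\beta)\Omega t$, where $\kappa(\beta)>1$. The upper bound is a routine application of Faber series [2, 12]. The main result is the matching lower bound. It applies to every algorithm that accesses $A$ through matvecs, including Krylov subspace, splitting and exponential methods that treat $B$ exactly. We also show that the factor of two can be kept at any fixed accuracy if the damping is weak enough. For unrestricted damping, the cost per unit time is unbounded as the tolerance tends to zero.

The closest earlier lower bounds are of two kinds. Stability barriers, such as those of Jeltsch and Nevanlinna [9], concern fixed explicit schemes applied to a scalar test equation. Oracle bounds, such as those of Nemirovsky [13] and the block Krylov reduction of Chewi et al. [6], come down to the degree of a polynomial approximation. Neither approach can give our result. Commuting matrices always admit the cost $\Omega t/2$ (Proposition 2.7), and the required degree in $A$ is asymptotically at most half of the true cost (Remark 2.6).

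Our proof compares two facts. The possible responses of an algorithm to an incoming signal form a space whose dimension is at most the number of matvecs. Moreover, certain shift operators are nilpotent on this space, because each matvec can use only earlier ones. A determinant inequality then bounds the dimension from below. The dimension count is in the spirit of Nisan's rank method [14], and the determinant plays the role of Bode's sensitivity integral in control theory. We are not aware of an earlier matvec lower bound obtained in this way.

Section 2 states the results and gives the algorithms behind the upper bounds. The lower bounds are derived in Section 3, and conclusions are drawn in Section 4. Some proofs are deferred to the appendices.

We write $\|\cdot\|$ for the Euclidean (or Hilbert space) norm and the induced operator norm, and $\|x\|_A=\|A^{1/2}x\|$. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line.

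## 2. Costs and algorithms for damped second order ODEs

### 2.1. Problem setting

After rescaling time so that $\Omega=1$, we consider the initial value problem

$$y''+By'+Ay=0,\qquad y(0)=u,\quad y'(0)=v, \tag{2.1}$$

with real symmetric $n\times n$ matrices satisfying

$$0\preceq A\preceq I,\qquad 0\preceq B\preceq\beta I. \tag{2.2}$$

The task is to find a vector $\hat y$ such that

$$\|\hat y-y(T)\|_A\le\varepsilon\,(\|u\|+\|v\|). \tag{2.3}$$

Since $\|x\|_A\le\|x\|$, our lower bounds also hold for the Euclidean error.

An *algorithm* is given $T,\varepsilon,\beta,B,u,v$. It may request $Az$ for adaptively chosen vectors $z$, and each request counts as one matvec. All other computations are exact and free, and they may be randomized. Let $N(T,\beta,\varepsilon)$ be the least number of matvecs with which some algorithm achieves (2.3) with probability at least $1/2$ on every problem (2.1), (2.2), of every size $n$. Define the costs per unit time

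$$\nu^-(\beta,\varepsilon)=\liminf_{T\to\infty}\frac{N(T,\beta,\varepsilon)}T,\qquad \nu^+(\beta,\varepsilon)=\limsup_{T\to\infty}\frac{N(T,\beta,\varepsilon)}T .$$

Both are nondecreasing in $\beta$ and nonincreasing in $\varepsilon$.

The roots of the polynomials $s^2+bs+\lambda$, with $b\in[0,\beta]$ and $\lambda\in[0,1]$, fill the set

$$\Sigma=K\cup[-\beta,0],\qquad K=\{s:\ |s|\le1,\ -\beta/2\le\operatorname{Re}s\le0\}.$$

Let $\Phi$ map the exterior of $\Sigma$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. By reflection, $\Phi$ continues analytically from the right across the segment $(-i,i)$. Using this continuation, we set

$$\kappa(\beta)=1/\Phi'(0).$$

**Theorem 2.1.** *Let $\beta>0$. Then $\nu^+(\beta,\varepsilon)\le\kappa(\beta)$ for every $\varepsilon>0$, and*

$$\lim_{\varepsilon\to0}\nu^-(\beta,\varepsilon)=\lim_{\varepsilon\to0}\nu^+(\beta,\varepsilon)=\kappa(\beta).$$

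*For $\beta=0$ both limits equal $1/2$.*

The undamped statement is essentially classical and is included for comparison.

**Proposition 2.2.** *We have $\kappa(\beta)>1$ for $\beta>0$, and $\kappa(\beta)\to1$ as $\beta\to0$. For $\beta\ge2$,*

$$\kappa(\beta)=\frac34\left[\frac13-\cot^2\!\Big(\frac\pi3+\frac23\arctan\frac1\beta\Big)\right]^{-1/2}. \tag{2.4}$$

*In particular, $\kappa(\beta)\sim\frac9{16}3^{1/4}\sqrt\beta$ as $\beta\to\infty$.*

*Proof.* See Appendix A. ∎

*Table 1. Limiting number of matvecs per unit time in Theorem 2.1.*

| $\beta$ | $0$ | $\to0^+$ | $2$ | $10$ | $100$ |
|---|---|---|---|---|---|
| cost | $0.5$ | $1$ | $1.40$ | $2.48$ | $7.45$ |

The next two results describe weak and stiff damping at a fixed tolerance.

**Theorem 2.3.** *For all $\varepsilon,\gamma>0$ there is $\beta_0>0$ such that $\nu^+(\beta,\varepsilon)\le\frac12+\gamma$ for $\beta\le\beta_0$.*

Consequently, the two limits do not commute:

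$$\lim_{\beta\to0^+}\lim_{\varepsilon\to0}\nu^\pm(\beta,\varepsilon)=1,\qquad\lim_{\varepsilon\to0}\lim_{\beta\to0^+}\nu^\pm(\beta,\varepsilon)=\tfrac12 .$$

**Theorem 2.4.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\beta\ge25\log^2(1/\varepsilon)$,*

$$\nu^-(\beta,\varepsilon)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

At $\beta=25\log^2(1/\varepsilon)$, Theorem 2.1 and (2.4) give $\nu^+=O(\log(1/\varepsilon))$. For this $\beta$ the bound is therefore sharp up to the double logarithm.

### 2.2. The first order system and its Faber series

The pair $(y,y')$ solves a first order system with the matrix

$$\mathcal A=\begin{bmatrix}0&I\\-A&-B\end{bmatrix}.$$

One product with $\mathcal A$ costs one matvec. The upper bound in Theorem 2.1 for $\beta>0$ thus follows from the next result.

**Proposition 2.5.** *Let $\beta,\gamma>0$. There are $C,c>0$ and real polynomials $p_T$ of degree at most $\lceil(\kappa(\beta)+\gamma)T\rceil$ such that*

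$$\|e^{T\mathcal A}-p_T(\mathcal A)\|\le Ce^{-cT}$$

*for all $T>0$ and all $A,B$ satisfying (2.2).*

*Proof.* Let $U=\log|\Phi|$, extended by zero on $\Sigma$. This function is continuous and subharmonic in $\mathbb C$. We first show that

$$U(x+i\omega)\ge U(x),\qquad x>0,\ \omega\in\mathbb R. \tag{2.5}$$

By symmetry, let $\omega>0$. Denote by $s^*$ the reflection of $s$ in the line $\operatorname{Im}s=\omega/2$. The vertical sections of $\Sigma$ are intervals centred on the real axis. Hence $s^*\in\Sigma$ whenever $s\in\Sigma$ lies above that line. The function $U(s)-U(s^*)$ is superharmonic in $\{\operatorname{Im}s>\omega/2\}\setminus\Sigma$ and vanishes on the boundary and at infinity. It is therefore nonnegative, which proves (2.5).

Since $U(x)\sim x/\kappa$ as $x\to0^+$ and $U$ increases on $(0,\infty)$, there is $\eta>0$ such that $\operatorname{Re}s\le(\kappa+\gamma/2)\eta$ on $\{U\le\eta\}$. Let $0<\eta'<\eta$. The $j$th Faber coefficient of $e^{Ts}$ is at most $e^{T(\kappa+\gamma/2)\eta-j\eta}$ in modulus, and the $j$th Faber polynomial is bounded by $Ce^{j\eta'}$ on $\{U=\eta'\}$; see [17]. Take $\eta'$ so small that $(\kappa+\gamma)(\eta-\eta')>(\kappa+\gamma/2)\eta$. The partial sum $p_T$ of degree $\lceil(\kappa+\gamma)T\rceil$ then has error at most $Ce^{-cT}$ on $\{U=\eta'\}$.

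Put $Q(s)=s^2I+sB+A$. For a unit vector $x$ we have $x^*Q(s)x=s^2+bs+\lambda$ with $b\in[0,\beta]$ and $\lambda\in[0,1]$. Thus $\|Q(s)^{-1}\|\le\operatorname{dist}(s,\Sigma)^{-2}$. Furthermore,

$$(sI-\mathcal A)^{-1}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}Y\\sY-u\end{bmatrix},\qquad Y(s)=Q(s)^{-1}\big((sI+B)u+v\big). \tag{2.6}$$

The resolvent is therefore bounded on $\{U=\eta'\}$, uniformly in $A$ and $B$. Cauchy's formula completes the proof. ∎

**Remark 2.6.** The blocks of $\mathcal A^j$ have degree at most $\lceil j/2\rceil$ in $A$. So the solution can be approximated with degree about $\kappa T/2$ in $A$, although $\kappa T$ matvecs are needed.

For stiff damping the gap is unbounded. With $E(t)=\int_0^te^{-rB}dr$, we have

$$y(t)=u+E(t)v-\int_0^tE(t-r)Ay(r)\,dr,\qquad\|E(t)\|\le t .$$

Iteration shows that the term of degree $j$ in $A$ has norm at most $(\|u\|+T\|v\|)T^{2j}/(2j)!$. Degree $(e/2+o(1))T$ thus suffices for every $\beta$ and every fixed $\varepsilon$.

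### 2.3. The commuting case

**Proposition 2.7.** *Let $\gamma>0$. For problems (2.1), (2.2) with $AB=BA$, an error of at most $Ce^{-cT}(\|u\|+\|v\|)$ is attained with $\lceil(\frac12+\gamma)T\rceil$ matvecs. The constants depend only on $\gamma$.*

*Proof.* We have $y(T)=f_1(A,B)u+f_2(A,B)v$. If $s_1,s_2$ are the roots of $s^2+bs+\lambda$, with $|s_1|\le|s_2|$, then

$$f_2(\lambda,b)=\frac{e^{s_1T}-e^{s_2T}}{s_1-s_2},\qquad f_1(\lambda,b)=e^{s_1T}-s_1f_2(\lambda,b).$$

Both functions are entire in $\lambda$. The Bernstein ellipse of $[0,1]$ with parameter $e^\eta$ consists of the points $\lambda=-\sigma^2$, where $\sigma=\sinh(\zeta/2)$ and $\operatorname{Re}\zeta=\eta$. There the roots are $-b/2\pm w$ with $w^2=b^2/4+\sigma^2$, and

$$(\operatorname{Re}w)^2=\tfrac12\big(|w^2|+\operatorname{Re}w^2\big)\le b^2/4+(\operatorname{Re}\sigma)^2 .$$

Hence $\operatorname{Re}s_{1,2}\le\sinh(\eta/2)$. Also $|s_1|\le|\lambda|^{1/2}$.

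The $j$th shifted Chebyshev coefficients $f_{1j}(b)$ and $f_{2j}(b)$ are therefore bounded by $C(1+T)e^{T\sinh(\eta/2)-j\eta}$, uniformly in $b\ge0$. For small $\eta$, the tail beyond $N=\lceil(\frac12+\gamma)T\rceil$ is exponentially small. One Clenshaw recurrence evaluates $\sum_{j\le N}T_j^*(A)\big(f_{1j}(B)u+f_{2j}(B)v\big)$ with $N$ matvecs. ∎

### 2.4. A leapfrog scheme for weak damping

Time dispersion transforms, introduced by Stork [16] and analyzed by Wittsten et al. [20], remove the phase error of a difference scheme by pre- and postprocessing. In their basic form they require all time derivatives to be replaced by powers of one difference operator. For leapfrog this operator has half-integer shifts, which are not available in the term $By'$. We approximate it by a causal filter and control the resulting error uniformly in $T$.

Fix $\tau\in(0,2)$, $\omega_1\in(1,2/\tau)$ and $\eta=\frac12\min\{\varepsilon,1\}$. Set

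$$s(z)=\frac{z^{1/2}-z^{-1/2}}\tau,\qquad\theta(\omega)=2\arcsin\frac{\tau\omega}2,$$

so that $s(e^{i\theta(\omega)})=i\omega$. By Runge's theorem, there is a real polynomial $p(x)=\sum_lp_lx^l$ such that $\psi(z)=z^{-1/2}p(1/z)$ satisfies

$$|\psi-1|\le\eta\quad\text{on}\quad\mathcal S=\{z:\ 1\le|z|\le2,\ |\arg z|\le\theta(\omega_1)\}.$$

Choose an even $\chi\in C_c^\infty(-\omega_1,\omega_1)$ with $0\le\chi\le1$ and $\chi=1$ near $[-1,1]$. With $z=e^{i\theta(\omega)}$, define

$$\chi(\omega)\big((i\omega I+\psi(z)B)u+v\big)=\sum_{j\in\mathbb Z}f_jz^{-j},\qquad c_l=\frac1{2\pi}\int\chi(\omega)e^{i\omega T}z^{-l}\,d\omega .$$

The numbers $c_l$ are real, and each $f_j$ is a real combination of $u$, $Bu$ and $v$.

> **Algorithm 1** (filtered leapfrog scheme, with a parameter $\alpha>0$).
>
> 1. Set $L_0=\lceil\alpha T\rceil$, $L=\lceil(1+\alpha)T/\tau\rceil$, and $y_j=0$ for $j\le-L_0$.
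> 2. For $j=-L_0,\dots,L-1$, compute
> $$y_{j+1}=2y_j-y_{j-1}-\tau B\sum_lp_l\,(y_{j-l}-y_{j-l-1})+\tau^2(f_j-Ay_j).$$
> 3. Return $\hat y=\sum_{l\le L}c_ly_l$, accumulated during step 2.

The number of stored vectors does not depend on $T$.

*Proof of Theorem 2.3.* The algorithm uses $L+L_0$ matvecs. Choose $\tau$ and $\alpha$ so that $(1+\alpha)/\tau+\alpha\le\frac12+\gamma$. We prove (2.3) for small $\beta\le1$ and large $T$, with constants independent of $A$ and $B$. By continuity we may assume that $A$ and $B$ are positive definite. Let $\|u\|+\|v\|=1$.

*Stability.* The recurrence has the symbol $\widetilde Q(z)=s^2I+s\psi B+A$, which is rational in $z$. On $\{|z|\ge1\}\setminus\mathcal S$, the number $s^2$ stays at a positive distance from $[-1,0]$, and $s\psi$ is bounded. Hence $\widetilde Q^{-1}$ is uniformly bounded there if $\beta\le\beta_0$ and $\beta_0$ is small enough.

On $\mathcal S\setminus\{1\}$, put $\widetilde Z=\widetilde Q/s=sI+\psi B+A/s$. Its Hermitian part is at least $(\operatorname{Re}s)I+\frac12B$, and $\operatorname{Re}s\ge c(|z|-1)$. Finally, $\widetilde Q(1)=A$. Thus $\widetilde Q^{-1}=\sum_{k\ge1}R_kz^{-k}$ is analytic for $|z|\ge1$ and bounded by $C(|z|-1)^{-2}$ for $1<|z|\le2$. Cauchy's estimate on $|z|=1+1/k$ gives $\|R_k\|\le Ck^2$.

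*Truncation.* The solution decays exponentially, so $y(T)$ is the inverse Fourier transform of $Y(i\omega)$ from (2.6). On the support of $1-\chi^2$ we have $Y=O(|\omega|^{-1})$ and $Y'=O(\omega^{-2})$. Integration by parts yields

$$y(T)=\frac1{2\pi}\int e^{i\omega T}\chi^2\,Y\,d\omega+O(1/T). \tag{2.7}$$

Let $\widetilde Y=\widetilde Q^{-1}\big((sI+\psi B)u+v\big)$. Then

$$\frac1{2\pi}\int e^{i\omega T}\chi^2\,\widetilde Y\,d\omega=\sum_{j\in\mathbb Z}\sum_{k\ge1}c_{j+k}R_kf_j . \tag{2.8}$$

The output $\hat y$ is the part of this sum with $j\ge-L_0$ and $j+k\le L$.

By smoothness, $\|f_j\|\le C_r(1+|j|)^{-r}$ for every $r$. All $c_l$ are bounded. Since $\theta'\ge\tau$, we have $l\theta'-T\ge cl$ for $l\ge L$, and repeated integration by parts gives $|c_l|\le C_rl^{-r}$ for these $l$. Together with $\|R_k\|\le Ck^2$, these bounds show that $\hat y$ differs from (2.8) by $O(1/T)$.

*The filter error.* This step is a smooth perturbation argument in the sense of Kato [10]. For $s=i\omega\ne0$ let $Z=Q/s$. Then $V=Z^{-1}(v-Au/s)=sY-u$ is the transform of $y'$. The matrix $F=B^{1/2}Z^{-1}B^{1/2}$ has norm at most one, because the Hermitian part of $Z$ is $B$. We have $Y=u/s+Q^{-1}(v-Au/s)$, and likewise for $\widetilde Y$. The resolvent identity gives

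$$Y-\widetilde Y=(\psi-1)\,Q^{-1}B^{1/2}\,\big(I+(\psi-1)F\big)^{-1}B^{1/2}V. \tag{2.9}$$

By Plancherel's theorem and the energy identity,

$$\frac1{2\pi}\int\|B^{1/2}V\|^2d\omega=\int_0^\infty\|B^{1/2}y'\|^2dt\le\tfrac12\big(\|u\|_A^2+\|v\|^2\big).$$

Applied to the initial data $(-A^{-1/2}w,0)$, the same estimate reads

$$\frac1{2\pi}\int\|B^{1/2}Q^{-1}A^{1/2}w\|^2d\omega\le\tfrac12\|w\|^2 .$$

Pair (2.9) with $A^{1/2}w$, use $Q(i\omega)^*=Q(-i\omega)$, and apply the Cauchy–Schwarz inequality. The integrals in (2.7) and (2.8) then differ by at most $\eta/(2(1-\eta))\le\eta$ in the norm $\|\cdot\|_A$. Hence $\|\hat y-y(T)\|_A\le\varepsilon/2+O(1/T)$. ∎

## 3. Analysis of the lower bounds

### 3.1. Reduction to linear schemes

A *linear scheme* with $N$ matvecs is a recurrence

$$z_j=p_j(B)u+\tilde p_j(B)v+\sum_{l<j}p_{jl}(B)Az_l,\qquad j=1,\dots,N+1, \tag{3.1}$$

with real polynomials of arbitrary degree. Its output is $z_{N+1}$.

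**Lemma 3.1.** *Let $A,B$ be self-adjoint operators on a real Hilbert space that satisfy (2.2), and let $B$ have finite spectrum. For any $u,v$ there is a linear scheme with $N=N(T,\beta,\varepsilon)$ matvecs such that*

$$\|z_{N+1}-y(T)\|_A\le3\varepsilon(\|u\|+\|v\|).$$

*Proof.* See Appendix B. ∎

The polynomials may depend on the whole problem, and nothing is assumed about their size.

### 3.2. A tree of oscillators

Fix a closed interval $J\subset(0,1)$ of positive length and a real $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|_{L^2}=1$ and $\varphi\ge1$ on $J$. We use $D$ types of *cells*. Each consists of a complex Hilbert space $E_i$, operators $A_i,B_i$ on it, and a unit vector $\varphi_i$.

- Type $0$ is an undamped continuum. Here $E_0=L^2(J_0)$ for a closed interval $J_0\subset(0,1)$ containing $\operatorname{supp}\varphi$. The operator $A_0$ is multiplication by $\omega^2$, $B_0=0$ and $\varphi_0=\varphi$.
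- Types $i=1,\dots,D-1$ are damped oscillators. Here $E_i=\mathbb C$, $A_i=\lambda_i\in(0,1)$, $B_i=b_i\in(0,\beta]$ and $\varphi_i=1$.

Their transfer functions are

$$G_0(s)=\int\frac{\varphi(\omega)^2}{s^2+\omega^2}\,d\omega,\qquad G_i(s)=\frac1{s^2+b_is+\lambda_i}.$$

Choose $M\ge2$ and a coupling constant $a$ such that, for all $i$ and $\operatorname{Re}s>0$,

$$\frac1M\preceq A_i\preceq1-\frac1M,\qquad|G_i(s)|\le M,\quad|sG_i(s)|\le M,\qquad0<a\le\frac1{8MD}. \tag{3.2}$$

Such an $M$ exists also for $i=0$, since $G_0$ and $sG_0$ are Cauchy transforms of smooth compactly supported functions.

Consider the tree of all finite words in the letters $0,\dots,D-1$. The children of $w$ are the words $wi$. The type of a node is its last letter, and the root (the empty word) has type $0$. Let $\mathcal K$ be the orthogonal sum of the cells at all nodes. For $z\in\mathcal K$ and a node $w$ of type $i$, call $x_w=\langle z_w,\varphi_i\rangle$ the *signal* at $w$, and put

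$$(Bz)_w=B_iz_w,\qquad(Az)_w=A_iz_w-a\varphi_i\sum_{w'\text{ adjacent to }w}x_{w'} .$$

The coupling has norm at most $a(D+1)\le1/(4M)$. Hence $(2M)^{-1}I\preceq A\preceq I$, and (2.2) holds.

Let $\mathcal H\subset\mathcal K$ be the part below the root, and let $A_{\mathcal H}$ be the compression of $A$ to it. Let $e\in\mathcal H$ have the components $a\varphi_i$ at the nodes $i$ of the first level and zero elsewhere. Define contractions $S_i$ on $\mathcal H$ by $(S_iz)_w=z_{iw}$ for nonempty $w$. They extract the part of $z$ below the node $i$. Directly from the definitions,

$$S_iB=BS_i,\qquad S_ie=0,\qquad S_iA_{\mathcal H}z=A_{\mathcal H}S_iz-x_ie . \tag{3.3}$$

A root signal $f$ drives the system

$$z''+Bz'+A_{\mathcal H}z=f(t)e,\qquad z(0)=z'(0)=0. \tag{3.4}$$

Write $\mathcal Of=z(T)$. For a bounded analytic function $h$ on the right half-plane, $h(\partial)$ denotes the causal, translation invariant operator on $L^2(\mathbb R)$ with symbol $h(i\omega)$.

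**Lemma 3.2.** *There are analytic functions $g_0,\dots,g_{D-1}$ on the right half-plane such that, with $\Gamma=\sum_jg_j$,*

$$g_i=aG_i\,(1+\Gamma g_i),\qquad|g_i|\le2aM,\qquad|\Gamma|\le\tfrac14,\qquad|\Gamma g_i|\le\tfrac12aM\le\tfrac1{16}. \tag{3.5}$$

*For $f\in L^2(0,\infty)$, the signal of the solution of (3.4) at the node $i$ is $g_i(\partial)f$, and*

$$S_i\mathcal Of=\mathcal O\,g_i(\partial)f,\qquad\|\mathcal Of\|\le\|f\|_{L^2}. \tag{3.6}$$

*Proof.* At a node $w$ of type $i$, the Laplace transforms of the signals satisfy $\hat x_w=aG_i\sum_{w'}\hat x_{w'}$. The sum is over adjacent nodes, and the root value is $\hat f$. Since $aM(D+1)\le\frac14$, the unique bounded solution is given by a Neumann series. Thus $\hat x_i=g_i\hat f$ with $g_i$ analytic and $|g_i|\le2aM$. The other inequalities in (3.5) follow from (3.2).

By (3.3), $S_iz$ solves (3.4) with $f$ replaced by $x_i$. This proves the identity in (3.6). It also gives $\hat x_{ij}=g_jg_i\hat f$, so the equation at the node $i$ is the identity in (3.5).

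That identity and (3.2) imply $|sg_i|\le2aM$, and hence $|s\Gamma|\le\frac14$. Since $\langle z,e\rangle=a\Gamma(\partial)f$, the energy inequality gives

$$\|z(T)\|_A^2\le2\int_0^T|f|\,|\langle z',e\rangle|\,dt\le\frac a2\|f\|_{L^2}^2 .$$

As $A\succeq(2M)^{-1}I$ and $aM\le1$, the bound in (3.6) follows. ∎

The next lemma is the only place where the structure of the computation is used.

**Lemma 3.3.** *For every linear scheme with $N$ matvecs there is a subspace $\mathcal W\subset\mathcal H$ with the following properties.*

1. *Its dimension is at most $N$.*
2. *It contains the $\mathcal H$-component of the output whenever $u$ and $v$ are supported at the root.*
3. *It is invariant under all $S_i$, and every polynomial in the $S_i$ without constant term is nilpotent on it.*

*Proof.* Define linear maps $Z_j:\mathbb C^N\to\mathcal H$ by

$$Z_j\eta=\sum_{l<j}p_{jl}(B)\,(A_{\mathcal H}Z_l\eta-\eta_le),\qquad j=1,\dots,N+1 .$$

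If $\eta_l$ is the root signal of $z_l$ in (3.1), then $Z_j\eta$ is the $\mathcal H$-component of $z_j$. So $\mathcal W=\operatorname{range}Z_{N+1}$ has the first two properties.

Let $(X_i\eta)_l$ be the signal of $Z_l\eta$ at the node $i$. It depends only on $\eta_1,\dots,\eta_{l-1}$, so the $N\times N$ matrices $X_i$ are strictly lower triangular. By (3.3) and induction on $j$, we have $S_iZ_j=Z_jX_i$. The third property follows. ∎

### 3.3. An estimate in terms of determinants

For a polynomial $P$, let $\|P\|_1$ be the sum of the moduli of its coefficients.

**Proposition 3.4.** *Assume (3.2), and let $\Lambda>1$, $\delta>0$ and $0<\gamma<1$. Let $P$ be a complex polynomial in $D$ variables such that*

$$P(0)=1,\qquad\|P\|_1\le\Lambda,\qquad|P(g_0,\dots,g_{D-1})|\le\Lambda\delta\quad\text{a.e. on }iJ .$$

*If $\varepsilon\le\frac19\delta\sqrt{\gamma/M}$, then*

$$\nu^-(\beta,\varepsilon)\ge(1-\gamma)\,\frac{|J|}{2\pi\log\Lambda}\,\log\frac a{10\|\varphi\|_\infty\delta}. \tag{3.7}$$

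*Proof.* We may assume $\delta\le a/4$, since otherwise the right-hand side is negative. Fix an order of the factors in each monomial of $P$, and let $P(S)$ be the resulting operator. Then $\|P(S)\|\le\Lambda$.

*Step 1: the exact response.* For $\xi\in L^2(J)$, take the initial data $u=\xi$, $v=i\omega\xi$ at the root and zero elsewhere. Let $\mathcal Y\xi\in\mathcal H$ be the part of $y(T)$ below the root. Without coupling, the root signal would be

$$f_\xi(t)=\int_J\varphi(\omega)\xi(\omega)e^{i\omega t}d\omega,\qquad\|f_\xi\|_{L^2(\mathbb R)}\le\sqrt{2\pi}\,\|\varphi\|_\infty\|\xi\| .$$

Let $f_\xi^+=1_{t>0}f_\xi$. The true root signal $f$ satisfies $\hat f=\widehat{f_\xi^+}+aG_0\Gamma\hat f$. By (3.5), $(1-aG_0\Gamma)^{-1}=1+\Gamma g_0=:q$, and $|q-1|\le\frac1{16}$. Hence $f=q(\partial)f_\xi^+$, and (3.6) gives

$$P(S)\mathcal Y\xi=\mathcal O\,\big(P(g)q\big)(\partial)f_\xi^+ . \tag{3.8}$$

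Let $\Pi$ take the component at the first-level node $0$. The force on this cell is $a\varphi\,(f+\sum_jx_{0j})=a\varphi\,q(\partial)f$. Therefore

$$\Pi\mathcal Y\xi=\mathcal R\big[1_{[0,T]}\,aq^2(\partial)f_\xi^+\big],\qquad(\mathcal RF)(\omega)=\varphi(\omega)\int_{\mathbb R}\frac{\sin\omega(T-t)}\omega F(t)\,dt . \tag{3.9}$$

By Plancherel's theorem, $\mathcal R:L^2(\mathbb R)\to E_0$ is bounded uniformly in $T$.

Dropping the time cutoffs in (3.8) and (3.9), we define

$$\mathcal Y_1\xi=\mathcal O\,\big(P(g)q\big)(\partial)f_\xi,\qquad\mathcal Y_2\xi=\mathcal R\big[aq^2(\partial)f_\xi\big]=\frac{\pi a\,\varphi^2q(i\omega)^2e^{i\omega T}}{i\omega}\,\xi .$$

Here $\mathcal O$ acts on the restriction to $t>0$. The last equality holds because $f_\xi$ has only the positive frequencies in $J$. Consequently,

$$\|\mathcal Y_1\xi\|\le3\|\varphi\|_\infty\Lambda\delta\,\|\xi\|,\qquad\|\mathcal Y_2\xi\|\ge a\|\xi\| . \tag{3.10}$$

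*Step 2: many signals fit into $[0,T]$.* Put $d=\lfloor T|J|/(2\pi)\rfloor$ and $t_j=2\pi j/|J|$. The functions $\xi_j=|J|^{-1/2}e^{-i\omega t_j}$, $j=1,\dots,d$, are orthonormal in $L^2(J)$. Let $\mathcal U$ be their span.

The signals $f_{\xi_j}$ are the translates by $t_j$ of one $L^2$ function that does not depend on $T$. The same is true of $q^2(\partial)f_{\xi_j}$. For any fixed $F\in L^2(\mathbb R)$,

$$\sum_{j=1}^d\|F(\cdot-t_j)\|^2_{L^2(\mathbb R\setminus[0,T])}=o(d),\qquad T\to\infty,$$

because only boundedly many $t_j$ lie within a given distance of $0$ or $T$. Thus, in the Hilbert–Schmidt norm on $\mathcal U$,

$$\|P(S)\mathcal Y-\mathcal Y_1\|_{\rm HS}^2+\|\Pi\mathcal Y-\mathcal Y_2\|_{\rm HS}^2=o(d). \tag{3.11}$$

*Step 3: the computed response.* Apply Lemma 3.1 to the sum of $d$ copies of $\mathcal K$, regarded as a real space, with the data belonging to $\xi_j$ in the $j$th copy. Then $\|u\|+\|v\|\le2\sqrt d$. We obtain one linear scheme with $N=N(T,\beta,\varepsilon)$ matvecs that acts on all copies. The $\mathcal H$-component of its output defines a complex linear map $\widehat{\mathcal Y}:\mathcal U\to\mathcal W$, with $\mathcal W$ from Lemma 3.3. Since $A\succeq(2M)^{-1}I$,

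$$\|\widehat{\mathcal Y}-\mathcal Y\|_{\rm HS}^2\le72M\varepsilon^2d\le\tfrac89\gamma\delta^2d . \tag{3.12}$$

Stack the three differences in (3.11) and (3.12) into one operator. For large $T$ its squared Hilbert–Schmidt norm is at most $\gamma\delta^2d$, so at most $\gamma d$ of its singular values exceed $\delta$. All three differences therefore have norm at most $\delta$ on a subspace $\mathcal U'\subset\mathcal U$ of dimension $d'\ge(1-\gamma)d$. For $\xi\in\mathcal U'$, (3.10) gives

$$\|\widehat{\mathcal Y}\xi\|\ge(a-2\delta)\|\xi\|\ge\tfrac a2\|\xi\|,$$

$$\|P(S)\widehat{\mathcal Y}\xi\|\le\big(\Lambda\delta+\delta+3\|\varphi\|_\infty\Lambda\delta\big)\|\xi\|\le5\|\varphi\|_\infty\Lambda\delta\,\|\xi\| .$$

So $P(S)$ has norm at most $10\|\varphi\|_\infty\Lambda\delta/a$ on the $d'$-dimensional subspace $\widehat{\mathcal Y}\mathcal U'$ of $\mathcal W$.

*Step 4: the determinant.* By Lemma 3.3, $P(S)-I$ is nilpotent on $\mathcal W$. Apply Hadamard's inequality in an orthonormal basis of $\mathcal W$ that begins with a basis of $\widehat{\mathcal Y}\mathcal U'$:

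$$1=\big|\det P(S)|_{\mathcal W}\big|\le\Lambda^N\Big(\frac{10\|\varphi\|_\infty\delta}a\Big)^{d'} .$$

Taking logarithms and letting $T\to\infty$ proves (3.7). ∎

### 3.4. The case of bounded damping

*Proof of the lower bound in Theorem 2.1 for $\beta>0$.* We construct a polynomial for Proposition 3.4. Fix $J$, a larger open interval $J^+$ with closure in $(0,1)$, and $\gamma\in(0,1)$. Below, $k$ is a large integer, and constants do not depend on $k$.

*Step 1: a function that is small on $iJ$.* Let $w$ be the harmonic measure of $iJ^+$ in the exterior of $\Sigma$. Since $\beta>0$, this segment is accessible only from the right. Therefore

$$m:=w(\infty)=\frac1{2\pi}\int_{J^+}|\Phi'(i\omega)|\,d\omega .$$

The exterior of $\Sigma$ in the Riemann sphere is simply connected. It thus carries an analytic function $h_0$ with $|h_0|=e^{-w}$ and $h_0(\infty)=e^{-m}$.

Take a real interior point $x_0$ of $K$ and $\rho\in(0,1)$. Let $\Sigma'$ and $K'$ be the images of $\Sigma$ and $K$ under $s\mapsto x_0+\rho(s-x_0)$. Then $K'$ is a compact subset of the interior of $K$, and $\Sigma'\cap\mathbb R$ is a compact subset of $(-\beta,0)$. The function

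$$h(s)=h_0\big(x_0+(s-x_0)/\rho\big)$$

is analytic and bounded by one outside $\Sigma'$. Fix $\rho$ so close to one that $|h|\le e^{-1+\gamma}$ on $iJ$.

Write $e^mh(s)=1+\alpha/s+O(s^{-2})$ at infinity, and set

$$H(s)=e^{km}h(s)^k\Big(1-\frac{k\alpha}{s-x_0}\Big).$$

Then $H=1+O(s^{-2})$, and

$$|H|\le Cke^{km}\ \text{ outside }\Sigma',\qquad|H|\le Cke^{k(m-1+\gamma)}\ \text{ on }iJ .$$

*Step 2: a rational function with $O(k)$ poles.* Apply Cauchy's formula on contours of bounded length that shrink to $\Sigma'$, and pass to a weak limit. This gives a complex measure $\mu$ on $\Sigma'$ with

$$H(s)=1+\int\frac{d\mu(p)}{s-p},\qquad\|\mu\|\le Cke^{km}.$$

We have $\mu(\Sigma')=0$, because $H-1=O(s^{-2})$. Fix a small $r<0$, to be specified in Step 3. Subtracting $\mu(\Sigma')/(s-r)$ gives

$$H(s)=1+\int\frac{(p-r)\,d\mu(p)}{(s-p)(s-r)} .$$

Partition $\Sigma'$ into a fixed number of Borel pieces. Choose them so that each lies in a disc with centre in $\Sigma'$ and radius $e^{-1}\operatorname{dist}(\Sigma',iJ)$. On each piece, Carathéodory's theorem replaces $(p-r)\,d\mu(p)$ by a measure with at most $2k+1$ atoms in the closure of the piece. The new measure has the same moments of orders $0,\dots,k-1$ and no larger total variation.

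For $s\in iJ$, the Taylor polynomial of degree $k-1$ approximates $p\mapsto1/(s-p)$ on each disc within $Ce^{-k}$. We thus obtain a function

$$R(s)=1+\sum_j\frac{c_j}{(s-p_j)(s-r)},\qquad p_j\in\Sigma',$$

with $O(k)$ terms, such that

$$\sum_j|c_j|\le Cke^{km},\qquad|R|\le Cke^{k(m-1+\gamma)}\ \text{ on }iJ. \tag{3.13}$$

*Step 3: realization by oscillators.* Put $t=1/(s-r)$. Introduce two oscillators with the transfer functions

$$G_1=\frac1{(s-r)^2},\qquad G_2=\frac1{(s-r)(s-2r)} .$$

Then

$$t^2=G_1,\qquad t^3=(G_2-G_1)/r-rG_1G_2 . \tag{3.14}$$

Introduce one more oscillator for each pole $p=p_j$. If $p\notin K'$, then $p$ is real, and we take $G=1/((s-p)(s-r))$. If $p\in K'$, we take $G=1/((s-p)(s-\bar p))$. In the latter case, with $\sigma=p-r$, we have $G\,(1-2t\operatorname{Re}\sigma+|\sigma|^2t^2)=t^2$. Multiplying this identity by $t$, we find

$$\frac1{(s-p)(s-r)}=G-\bar\sigma\,tG=G-\bar\sigma\Big[t^3+\big(2t^2\operatorname{Re}\sigma-|\sigma|^2t^3\big)G\Big]. \tag{3.15}$$

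The parameters $(\lambda,b)$ of these oscillators are $(r^2,-2r)$, $(2r^2,-3r)$, $(pr,-p-r)$ and $(|p|^2,-2\operatorname{Re}p)$. For sufficiently small $|r|$, they all lie in a compact subset of $(0,1)\times(0,\beta]$ that does not depend on $k$. So $M$ in (3.2) can be chosen independently of $k$, while $D=O(k)$.

By (3.13)–(3.15), $R$ is a polynomial of degree at most three in $G_1,\dots,G_{D-1}$. Its constant term is one, and its coefficient norm is at most $Cke^{km}$.

*Step 4: passage from $G_i$ to $g_i$.* Take $a=e^{-\gamma k}$, which satisfies (3.2) for large $k$, and let $L=\lceil1/\gamma\rceil$. By (3.5), $G_i=a^{-1}g_i/(1+\Gamma g_i)$. In the polynomial representing $R$, replace each $G_i$ by

$$\widehat G_i=a^{-1}g_i\sum_{l=0}^{L-1}(-\Gamma g_i)^l .$$

We have $|G_i-\widehat G_i|\le M(aM)^L\le Ce^{-k}$. As a polynomial in $g_0,\dots,g_{D-1}$, the function $\widehat G_i$ has no constant term and coefficient norm at most $LD^L/a$. The resulting polynomial $P$ satisfies

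$$P(0)=1,\qquad\|P\|_1\le Ck^{3L+1}e^{k(m+3\gamma)},\qquad|P(g)|\le Cke^{k(m-1+\gamma)}\ \text{ a.e. on }iJ .$$

For large $k$, Proposition 3.4 therefore applies with $\Lambda=e^{k(m+4\gamma)}$ and $\delta=e^{-k}$. It gives

$$\lim_{\varepsilon\to0}\nu^-(\beta,\varepsilon)\ge(1-\gamma)\frac{|J|}{2\pi}\cdot\frac{k(1-\gamma)-C}{k(m+4\gamma)} .$$

Let $k\to\infty$, then $\gamma\to0$, and then shrink $J^+$ to $J$. The right-hand side tends to $|J|\big/\int_J|\Phi'(i\omega)|\,d\omega$. Finally, take $J=[\omega_0,2\omega_0]$ with $\omega_0\to0$. The limit is $1/\Phi'(0)=\kappa(\beta)$. ∎

For $\beta=0$, the upper bound is Proposition 2.7 and the lower bound is proved in Appendix B.

### 3.5. The stiff case

Here an explicit polynomial is available. It comes from extrapolation to infinite damping at Chebyshev nodes. Such nodes were used for well-conditioned extrapolation by Low, Kliuchnikov and Wiebe [11].

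*Proof of Theorem 2.4.* Let $J=[\frac14,\frac12]$ and fix $\varphi$. For $k\ge2$ take $k$ oscillators with

$$\lambda_j=\frac12,\qquad b_j=\frac1{x_j},\qquad x_j=\frac1{12}\sin^2\frac{(2j-1)\pi}{4k},\qquad j=1,\dots,k .$$

Then $12\le b_j\le48k^2$. The poles of $G_j$ are real and negative, so $|G_j|\le2$ in the right half-plane. Also $|sG_j|\le1/b_j$ there. Hence $M$ is an absolute constant. Put $D=k+1$ and $a=1/(8MD)$.

Let $\zeta=s+(\frac12-a\Gamma)/s$. On $iJ$ we have $|\zeta|\le3$. By (3.5), $g_j=a/(s(\zeta+b_j))$, that is,

$$\frac{b_jg_j}a=\frac1s\cdot\frac1{1+\zeta x_j}.$$

Choose weights with $p(0)=\sum_jw_jp(x_j)$ and $p'(0)=\sum_jw_j'p(x_j)$ for all polynomials $p$ of degree less than $k$. The $x_j$ are the Chebyshev nodes of $[0,\frac1{12}]$, whose Lebesgue constant is at most $2k$. Together with Markov's inequality, this gives $\sum|w_j|\le2k$ and $\sum|w_j'|\le Ck^3$.

On $[0,\frac1{12}]$, the function $1/(1+\zeta x)$ differs from its Taylor polynomial of degree $k-1$ by at most $\frac43\,4^{-k}$. Therefore, on $iJ$,

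$$P_0:=\frac1a\sum_jw_jb_jg_j=\frac1s+O(k4^{-k}),\qquad P_1:=\frac1a\sum_jw_j'b_jg_j=-\frac\zeta s+O(k^34^{-k}).$$

By the definition of $\zeta$, the polynomial

$$P=1+P_1+\big(\tfrac12-a\Gamma\big)P_0^2$$

is $O(k^34^{-k})$ on $iJ$. Its constant term is one, and $\|P\|_1\le Ck^8$.

For large $k$, Proposition 3.4 applies with $\Lambda=k^9$, $\delta=4^{-k}$ and $\gamma=\frac12$. It yields $\nu^-(\beta,\varepsilon)\ge ck/\log k$ whenever $\beta\ge48k^2$ and $\varepsilon\le4^{-k}/(9\sqrt{2M})$. Take the largest $k$ that satisfies the last inequality. Then $k=\log(1/\varepsilon)/\log4-O(1)$ and $48k^2\le25\log^2(1/\varepsilon)$. ∎

## 4. Conclusions

For the worst case over the class (2.2), in exact arithmetic and for $T\to\infty$, we have shown the following.

1. As the tolerance tends to zero, the number of matvecs per unit time tends to $1/2$ without damping and to $\kappa(\beta)>1$ for every $\beta>0$. In this limit, the saving that the Gautschi scheme provides in [4] has no analogue for damped problems.
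2. In the same limit, for $\beta>0$, nothing is lost by passing to the first order system. Exact exponentials of $B$, solves with $B$, adaptivity and randomization do not improve on the Faber series.
3. The extra cost is caused by noncommutativity. It is absent for commuting matrices, and at a fixed tolerance it disappears as $\beta\to0$.
4. Stiff damping cannot be removed at a bounded cost per unit time, uniformly in the tolerance, even if all operations with $B$ are free.

Our hard problems are networks of oscillators of very large dimension. We do not know whether the same bounds hold for a given discretization of a partial differential equation. It also remains open how the cost passes from $1/2$ to $1$ when $\beta$ and $\varepsilon$ tend to zero together. Algorithm 1 has not been tested numerically.

## Appendix A. Proof of Proposition 2.2

Let $U_\beta=\log|\Phi|$ be the Green function belonging to $\beta$. For $\beta=0$ we have $\Sigma=[-i,i]$ and $U_0(x)=\operatorname{arsinh}x$ for $x>0$.

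For $\beta>0$, the difference $U_0-U_\beta$ is bounded, harmonic and positive outside $\Sigma$, and it vanishes on $(-i,i)$. Its right normal derivative at the origin is $1-1/\kappa(\beta)$, which is positive by Hopf's lemma. The difference is at most $\max_\Sigma U_0$, and this tends to zero with $\beta$. Odd reflection from the right half of the unit disc and the interior gradient estimate now give $\kappa(\beta)\to1$.

For $\beta\ge2$, the set $K$ is the left half of the unit disc. The function $\arctan s$, continued from the right half-plane, maps the exterior of $K$ onto the strip $0<\operatorname{Re}z<3\pi/4$. Hence $\tau(s)=\tan(\frac23\arctan s)$ maps it onto the right half-plane, with $\tau(\infty)=\sqrt3$ and $\tau'(0)=\frac23$. The slit $[-\beta,-1)$ becomes $[\tau_\beta,\infty)$, where

$$\tau_\beta=\tan\Big(\frac\pi3+\frac23\arctan\frac1\beta\Big).$$

The function $\varrho=\tau(1-\tau^2/\tau_\beta^2)^{-1/2}$ therefore maps the exterior of $\Sigma$ onto the right half-plane. Its value at infinity is $\varrho_\infty=(\frac13-\tau_\beta^{-2})^{-1/2}$. Thus $\Phi=(\varrho_\infty+\varrho)/(\varrho_\infty-\varrho)$ and $\Phi'(0)=4/(3\varrho_\infty)$, which is (2.4). The asymptotic formula follows from $\frac13-\tau_\beta^{-2}\sim16/(9\sqrt3\,\beta)$. ∎

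## Appendix B. Proofs of Lemma 3.1 and of the undamped lower bound

*Proof of Lemma 3.1.* Hiding a matrix by a rotation is a standard device [6, 13]. The version below keeps $B$ fixed and preserves the exact number of matvecs.

First let the space be $\mathbb R^n$. Let $A$ and $B$ act from the left on $\mathbb R^{n\times L}$, with the Frobenius inner product. Place $u$ and $v$ in the first column, with zeros elsewhere. Let $W$ be Haar distributed in the group of orthogonal maps of this space that commute with $B$. This group is the product of the orthogonal groups of the eigenspaces of $B$.

Run an optimal algorithm on $(WAW^T,B,Wu,Wv)$. Denote its requests by $Wz_1,\dots,Wz_N$, padded with zeros if necessary, and its output by $Wz_{N+1}$. Let $F_j$ be the smallest $B$-invariant subspace containing $u$, $v$ and all $z_l$, $Az_l$ with $l<j$.

We reveal $W$ only as it is needed. Before step $j$, the history consists of the internal randomness of the algorithm, the vectors $z_l$ with $l<j$, and the restriction of $W$ to $F_j$. This history determines $Wz_j$. Conditionally on it, $W$ is uniform among the group elements with the given restriction. Indeed, each revelation evaluates $W$ or $W^T$ on vectors that are already determined.

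In each eigenspace $E$ of $B$, split the component of $Wz_j$ into a part in $WF_j$ and a part orthogonal to it. The preimage of the first part lies in $F_j$. The preimage of the second is uniform on a sphere in $E\cap F_j^\perp$. We can generate it as a multiple of the projection onto $E\cap F_j^\perp$ of a fresh standard Gaussian matrix $\Xi_j\in\mathbb R^{n\times L}$. By induction,

$$z_j=p_j(B)u+\tilde p_j(B)v+\sum_{l<j}p_{jl}(B)Az_l+\sum_{l\le j}r_{jl}(B)\,\Xi_l$$

with random real polynomials.

Let $\hat z$ be the output of the linear scheme obtained by deleting the terms with $\Xi_l$ and keeping all other polynomials. It is supported in the first column. We have $z_{N+1}=\hat z+X\Xi$, where $\Xi$ stacks the matrices $\Xi_l$ and $X$ is a random $n\times(N+1)n$ matrix. Write $\Xi=[\xi,\ \Xi']$, with $\xi$ the first column. The squared error of the algorithm is

$$\|\hat z+X\xi-y(T)\|_A^2+\|A^{1/2}X\Xi'\|_F^2 .$$

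The number $N$ does not depend on $L$, and $L^{-1}\Xi'\Xi'^T\to I$ in probability as $L\to\infty$. For large $L$ we therefore have $\Xi'\Xi'^T\succeq\|\xi\|^2I$ with probability greater than $1/2$. On this event, $\|X\xi\|_A\le\|A^{1/2}X\Xi'\|_F$. The event meets the event of success, and any outcome in the intersection gives

$$\|\hat z-y(T)\|_A\le2\varepsilon(\|u\|+\|v\|).$$

In a general Hilbert space, let $V_0$ be the smallest $B$-invariant subspace containing $u$ and $v$. Let $V_{k+1}$ be the smallest one containing $V_k+AV_k$. These spaces are finite dimensional, because $B$ has finite spectrum.

Compress $A$ to $V_k$. This preserves (2.2) and the seminorm $\|\cdot\|_A$ on $V_k$. For $k>N$ it does not change the output of any linear scheme with $N$ matvecs. The Taylor coefficients of the exact solution are unchanged up to order $k$, so the solutions of the compressed problems converge to $y(T)$. For large $k$, the finite dimensional result gives the assertion. ∎

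*Proof of the lower bound in Theorem 2.1 for $\beta=0$.* In $L^2(d\theta/2\pi)$ on the circle, let $A$ be multiplication by $\sin^2\theta$, and take $u=1$, $v=0$. By Lemma 3.1, the function $F_T(\theta)=\sin\theta\cos(T\sin\theta)$ lies within $3\varepsilon$ of a trigonometric polynomial of degree $2N+1$.

Let $\mu_T$ be the symmetric measure with mass $|\widehat F_T(l)|^2$ at $l/T$, $l\in\mathbb Z$. By Parseval's identity and averaging of the oscillations,

$$\int x^{2j}d\mu_T=T^{-2j}\|F_T^{(j)}\|^2\longrightarrow\frac1{4\pi}\int_0^{2\pi}\sin^2\theta\cos^{2j}\theta\,d\theta .$$

Hence $\mu_T$ converges weakly to a positive multiple of $\sqrt{1-x^2}\,dx$ on $[-1,1]$.

Fix $\gamma\in(0,1)$. For large $T$, the mass of $\mu_T$ in $\{|x|>1-\gamma\}$ is at least some $c(\gamma)>0$. If $9\varepsilon^2<c(\gamma)$, this forces $2N+1>(1-\gamma)T$. Thus $\lim_{\varepsilon\to0}\nu^-(0,\varepsilon)\ge\frac12$. ∎
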